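\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Av}{\mathsf E}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Latent heat for dense soft spheres\\ on a high-dimensional sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ particles on a sphere in $D$ dimensions, with opposite points
identified, which repel each other through a soft pair potential. The potential
is a sufficiently regular convex nondecreasing function of the squared scalar
product, and it grows as a power $p>2$ of the scalar product; Hertzian spheres
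are an example. We prove that, if $N/D$ exceeds a constant and $N\le D^2/32$,
the model has a first order transition with latent heat. Below the transition
the liquid is metastable, with a lifetime exponential in $ND$. In a similar
model with quenched disorder the energy stays close to that of the liquid at all
temperatures. This establishes, for soft spheres at large density, the
transition that Parisi conjectured for matrix models without disorder. Hard
cores and matrices with elements $\pm1$ are not covered.
\end{abstract}

\section{Introduction}

In the nineties it was found that some systems without disorder behave for a
long time as if they had it \cite{MPR,CKPR}. Parisi \cite{P} discussed this
phenomenon for matrix models whose Hamiltonian is the sum of a function of the
eigenvalues and a function of the matrix elements. Their perturbative expansion
describes a liquid, and it agrees with that of a model with quenched disorder.
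They may also have crystals, which the random model does not see.

For the quartic model with elements $\pm1$ he conjectured the following picture
\cite[section 4.4]{P}. There is a true first order transition, with latent
heat. Above it the system is equivalent to the random model, and below it the
liquid survives as a metastable phase. As a physical application, with similar
behaviour, he proposed a system of repelling particles on a sphere whose
dimension is proportional to their number \cite[section 5]{P}, \cite{CKMP}.

The existence of a crystal does not decide the order of the transition. A few
particles, or a few coordinates of each particle, could order first, and the
energy could leave its liquid value continuously. To exclude this one must bound
the volume of all partially ordered configurations, without having a list of
them. We do so here for the particle model.

The problem is the following. We have $N$ vectors $x_i\in\RR^D$ with
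$|x_i|^2=D$, and we put
\begin{equation}
S_{ij}=\frac{x_i\cdot x_j}{\sqrt D},\qquad
H=\sum_{i\ne j}W(S_{ij}),\qquad e=\frac{H}{N(N-1)} .
\end{equation}
As in \cite{CKMP}, opposite points are identified, so the potential $W$ is
even. Throughout the paper we make the following assumption.

\medskip\noindent
{\bf (W)} {\it $W\ge0$ is even and $C^2$, and $W'(s)/s$ is nonnegative and
nondecreasing for $s>0$. For some $p>2$, some $0<\gamma\le\min(1,p-2)$ and some
$c,C>0$,}
\begin{equation}\label{W}
W(s)\ge c|s|^p-C,\qquad
|W''(s)-W''(t)|\le C|s-t|^\gamma(1+|s|+|t|)^{p-2-\gamma}.
\end{equation}

\noindent
In particular $W$ is convex and $|W^{(j)}(s)|\le C(1+|s|)^{p-j}$ for $j=0,1,2$.
The basic examples are the soft spheres $W(s)=(|s|-Q)_+^p$, for any $Q\ge0$ and
$p>2$. The Hertzian potential is $p=5/2$.

Let $\PP$ be the law of $N$ independent uniform points. We write the temperature
as $T=(N-1)/(\beta D)$, so that the equilibrium measure is
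\begin{equation}
d\PP_\beta=Z_\beta^{-1}\exp(-\beta NDe)\,d\PP .
\end{equation}
The letter $g$ denotes a standard Gaussian. The energy of the liquid is
\begin{equation}
e_L=\EE\,W(g).
\end{equation}
It is the limit, as $D\to\infty$, of the mean energy $e_D$ under $\PP$. The
equilibrium energy $\lan e\ran_\beta$ decreases with $\beta$, so it never
exceeds $e_D$.

Our central result says that the entropy, as a function of the energy, has at
$e_L$ a cusp which becomes infinitely steep at large density.

\begin{theorem}\label{cusp}
For every $B>0$ there is $\Delta_0>0$ with the following property. For each
$\Delta\in(0,\Delta_0]$, if $D$ and $N/D$ are large enough,
\[
\PP(e\le e_L-\Delta)\le \exp(-B\Delta\,ND).
\]
\end{theorem}

The transition follows from it.

\begin{theorem}\label{first}
There are $\ell>0$ and $0<\beta_0<\beta_1$, depending only on $W$, with the
following property. For each $\ep\in(0,\ell)$ there are $c,\alpha_0>0$ such
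that, whenever $\alpha_0D\le N\le D^2/32$, there is
$\beta_c=\beta_c(N,D)\in[\beta_0,\beta_1]$ with
\begin{align}
\PP_\beta(e_L-\ell\le e\le e_L-\ep)&\le \exp(-cND)
  &&\text{for all }\beta\ge0,\label{gap}\\
\PP_\beta(e\le e_L-\ep)&\le 3\exp(-c(\beta_c-\beta)ND)
  &&\text{for }0\le\beta<\beta_c,\label{above}\\
\PP_\beta(e\ge e_L-\ell)&\le 2\exp(-c(\beta-\beta_c)ND)
  &&\text{for }\beta>\beta_c.\label{below}
\end{align}
In particular, let $D\to\infty$ with $N/D\to\alpha$, for any fixed
$\alpha>\alpha_0$. Every subsequential limit of $(ND)^{-1}\log Z_\beta$ has a
point in $[\beta_0,\beta_1]$ where its derivative jumps by at least $\ell-\ep$.
\end{theorem}

We also consider the Langevin dynamics, that is, the diffusion on the product of
the spheres with generator $\nabla^2-\beta ND\,\nabla e\cdot\nabla$.

\begin{theorem}\label{meta}
For every $\beta\ge0$ and $\ep>0$ there is $c>0$ such that the following holds
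if $D$ and $N/D$ are large enough. With probability at least $1-1/N$, the
Langevin dynamics started from $\PP$ satisfies $e>e_L-\ep$ at all times up to
$\exp(cND)$.
\end{theorem}

Thus, for given $\beta>\beta_1$ and fixed large $\alpha$, the limits of infinite
time and infinite size do not commute. This is the definition of metastability
used in \cite{P}.

The analysis of this model in \cite{CKMP,P} is not rigorous, and we know of no
earlier proof of latent heat in it. For particles in the continuum, phase
transitions have been proved for two species \cite{R}, for Kac potentials with
an attractive part \cite{LMP}, and for hard spheres in the hyperbolic plane
\cite{BMP}. Discontinuous transitions are also known for mean field functionals
in fixed dimension \cite{CP}, where particles accumulate in clusters. Here there
is one species, the interaction is purely repulsive, and the trial crystal has
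one particle per site. Deducing a first order transition from a forbidden
interval is an established strategy \cite{KS,BC}, and our way of finding the
interval is a form of the cavity method \cite{MPV}.

The idea is to move one particle towards another. This changes their own $S_{ij}$
by order one and typical others by order $D^{-1/2}$. When $N/D$ is large the
particle therefore moves in a harmonic well. The law of $S_{ij}$ is then a
Gaussian convolution, whose width is determined by the laws of the other scalar
products. The liquid turns out to be an isolated solution of these consistency
conditions.

The paper is organized as follows. In section 2 we state the consistency
conditions and show that the liquid is isolated. In section 3 we derive them
from the model. In section 4 we prove Theorem \ref{cusp}. In section 5 we
construct a crystal and prove Theorems \ref{first} and \ref{meta}. In section 6
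we compare with the random model, and section 7 contains our conclusions.

We call a sequence of sizes {\it dense} if $D\to\infty$ and $N/D\to\infty$. A
statement which holds eventually along every dense sequence holds as soon as $D$
and $N/D$ exceed some constant. This is how we reach fixed $\alpha$. The symbol
$\avg$ denotes an arithmetic mean over particles, and $c,C$ denote positive
constants independent of $N$ and $D$.

\section{The liquid is isolated}

\subsection{Gaussian averages}

For $\sigma>0$ and $u\ge0$ let $\psi_\sigma(u)=\EE\,W(\sqrt u+\sigma g)$. For
$m\in\RR$ and $\delta\in[0,1]$ let
\[
\lan\phi\ran_{m,\delta}=\EE\,\phi(m+\sqrt{1-\delta}\,g),\qquad
\Theta(m)=\begin{cases}m^4,&|m|\le1,\\ |m|^p,&|m|>1.\end{cases}
\]
We also put $w=\psi_1'(0)=\frac12\EE\,W''(g)=\frac12\EE\,gW'(g)$.

\begin{lemma}\label{gauss}
We have $\psi_\sigma'>0$ and $\psi_\sigma''>0$ on $[0,\infty)$. Moreover, for all
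$m$ and $\delta$,
\begin{align}
\lan W\ran_{m,\delta}-e_L-w(m^2-\delta)&\ge c\,\Theta(m)-C\delta^2,\label{G1}\\
\bigl|\lan W''-sW'\ran_{m,\delta}+2w(m^2-\delta)\bigr|
 &\le C(\Theta(m)+\delta^2),\label{G2}\\
\bigl|\lan W''\ran_{m,\delta}-2w\bigr|&\le
 \begin{cases}C(m^2+\delta),&|m|\le1,\\ C|m|^{p-2},&|m|>1.\end{cases}\label{G3}
\end{align}
\end{lemma}

\begin{proof}
By scaling it suffices to treat $\sigma=1$. Write $W(s)=V(s^2)$; the function
$V$ is convex, nondecreasing and not affine. The variable $(\sqrt u+g)^2$ has the
law of $\chi^2_{1+2K}$, where $K$ is Poisson with mean $u/2$. Let $Y$ have this
law, and let $Y_1,Y_2$ be independent $\chi^2_2$ variables. Differentiating the
Poisson weights gives
\begin{align*}
2\psi_1'(u)&=\EE[V(Y+Y_1)-V(Y)]>0,\\
4\psi_1''(u)&=\EE[V(Y+Y_1+Y_2)-V(Y+Y_1)-V(Y+Y_2)+V(Y)]>0 .
\end{align*}

Let $\phi$ be even, continuous and of polynomial growth. For $\delta<1$ the
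function $\lan\phi\ran_{m,\delta}$ is smooth, even in $m$, and annihilated by
$\partial_\delta+\frac12\partial_m^2$. Near the origin it therefore equals
\[
\phi_0+\phi_2(m^2-\delta)+\phi_4(m^4-6m^2\delta+3\delta^2)+O((m^2+\delta)^3).
\]
For $\phi=W$ we have $\phi_0=e_L$, $\phi_2=w$ and $\phi_4=\psi_1''(0)/2>0$. For
$\phi=W''-sW'$, integration by parts gives
$\lan\phi\ran_{m,0}=-m\,\partial_m\lan W\ran_{m,0}$, so $\phi_0=0$ and
$\phi_2=-2w$. For $\phi=W''$ we have $\phi_0=2w$. This proves the three bounds
near the origin.

For large $|m|$ they follow from the growth of $W$ and its derivatives, since
$p>2$. On the remaining compact set (\ref{G2}) and (\ref{G3}) are trivial. There
the left side of (\ref{G1}) is continuous, and it is positive at $\delta=0$ by the
strict convexity of $\psi_1$. It is thus bounded away from zero for small
$\delta$. For the other values of $\delta$ we enlarge $C$.
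\end{proof}

\subsection{The consistency conditions}

Different particles may be ordered in different ways. In the limit we therefore
give each particle a label in $[0,1]$, and we write $\Av$ for the average over
independent uniform labels. A subscript on $\Av$ indicates that only that label
is averaged.

Let $\nu_{ab}=\nu_{ba}$ be a measurable family of probability measures on $\RR$,
with $\Av\,\nu_{ab}(W)<\infty$. It will be the law of $S_{ij}$ for particles with
labels $a$ and $b$. Put
\[
v_{ab}=\nu_{ab}(s^2-1),\qquad v_a=\Av_b\,v_{ab},\qquad
f_a=\max(-1,\min(1,v_a)).
\]

\begin{proposition}\label{isolated}
For every $B\ge1$ there is $X_0=X_0(W,B)>0$ with the following property. Suppose
that $\nu$ and a measurable function $\kappa_{ab}$ satisfy:
\begin{itemize}
\item[(i)] $\kappa_{ab}\le
\Av_{a'}\bigl[\nu_{aa'}(W'')(1+v_{a'b})-\nu_{aa'}(sW')\bigr]$ for almost all
$a,b$;
\item[(ii)] for almost all $a,b$, the measure $\nu_{ab}$ is the convolution of a
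probability measure with a Gaussian of variance $1/(1+2B\kappa_{ab}^+)$;
\item[(iii)] $\Av\,(t+f_a)(t+f_b)v_{ab}\ge0$ for all real $t$.
\end{itemize}
If $\Av\,\nu_{ab}(W)<e_L$, then $\Av\min(1,|\kappa_{ab}|)\ge X_0$.
\end{proposition}

\begin{proof}
Constants depend only on $W$ and $B$. Put
$\delta_{ab}=\min(1,2B\kappa_{ab}^+,2B\kappa_{ba}^+)$. By (ii) and the symmetry
of $\nu$ we can write $\nu_{ab}=\mu_{ab}*\mathcal N(0,1-\delta_{ab})$, with a
uniquely determined probability measure $\mu_{ab}$. We measure the distance from
the liquid by
\[
q_{ab}=\mu_{ab}(\Theta)+\delta_{ab}^2,\qquad q_a=\Av_b\,q_{ab},\qquad
q=\Av\,q_{ab}.
\]

{\it Step 1: the energy.} We have $v_{ab}=\mu_{ab}(m^2)-\delta_{ab}$, and (iii)
gives $\Av\,v_{ab}\ge0$. Integrating (\ref{G1}),
\[
w\,\Av\,v_{ab}+c\,\Av\,\mu_{ab}(\Theta)<C\,\Av\,\delta_{ab}^2 .
\]
Hence
\begin{equation}\label{step1}
0<q\le C\,\Av\,\delta_{ab}^2\le C,\qquad 0\le\Av\,v_{ab}\le Cq .
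\end{equation}
We shall show that $\Av\,\delta_{ab}^2$ is of higher order in $q$.

{\it Step 2: the width.} Let $\theta=2/p$ and
$\tau=\max(\theta,1-\theta)\in[\frac12,1)$. By (\ref{G3}) and H\"older's
inequality,
\begin{equation}\label{sizes}
\begin{array}{lll}
|\nu_{ab}(W'')-2w|\le Cq_{ab}^{1/2},\quad & |v_{ab}|\le Cq_{ab}^{1/2}\quad
 &\text{if }q_{ab}\le1,\\[3pt]
|\nu_{ab}(W'')-2w|\le Cq_{ab}^{1-\theta}, & |v_{ab}|\le Cq_{ab}^{\theta}
 &\text{if }q_{ab}>1 .
\end{array}
\end{equation}
It follows that
\[
|\nu_{aa'}(W'')-2w|\,|v_{a'b}|\le
C\bigl(q_{aa'}^{1/2}q_{a'b}^{1/2}+q_{aa'}^{1-\theta}q_{a'b}^{\theta}\bigr).
\]
Indeed, if $q_{aa'}>1\ge q_{a'b}$, the first term suffices when
$\theta\ge\frac12$ and the second when $\theta<\frac12$. The opposite case is
symmetric, and the other two are immediate.

The right side of (i) equals
\[
\Av_{a'}\,\nu_{aa'}(W''-sW')+2wv_b+\Av_{a'}\,(\nu_{aa'}(W'')-2w)\,v_{a'b}.
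\]
Using (\ref{G2}) and H\"older's inequality we get
\[
\kappa_{ab}\le C\bigl(|v_a|+|v_b|+q_a+q_a^{1/2}q_b^{1/2}
+q_a^{1-\theta}q_b^\theta\bigr).
\]
We apply this to $\kappa_{ab}$ if $q_a\le q_b$, and to $\kappa_{ba}$ otherwise, so
that the third term is at most the fourth. Since $\delta_{ab}\le1$, and
$\min(1,x^2)\le x^{1/\tau}$ for $x\ge0$,
\[
\delta_{ab}^2\le C\bigl(f_a^2+f_b^2+q_aq_b
+q_a^{(1-\theta)/\tau}q_b^{\theta/\tau}
+q_a^{\theta/\tau}q_b^{(1-\theta)/\tau}\bigr).
\]
The exponents in the last two terms are at most one. With $J=\Av f_a^2$, Jensen's
inequality gives
\begin{equation}\label{step2}
\Av\,\delta_{ab}^2\le C(J+q^2+q^{1/\tau}).
\end{equation}

{\it Step 3: positivity.} We have $J\le\Av f_av_a$. The discriminant of the
quadratic in (iii), together with (\ref{step1}), gives
\[
J^2\le(\Av\,v_{ab})\,(\Av f_af_bv_{ab})\le Cq\;\Av|f_af_bv_{ab}| .
\]
By (\ref{sizes}), $|v_{ab}|\le C(q_{ab}^{1/2}+q_{ab}^\tau)$. For
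$u\in[\frac12,1)$, since $|f|\le1$,
\[
\Av|f_af_b|\,q_{ab}^u\le q^u\bigl(\Av|f_a|^{1/(1-u)}\bigr)^{2(1-u)}
\le q^uJ^{2(1-u)} .
\]
So $J^2\le Cq^{1+u}J^{2-2u}$ for $u=\frac12$ or for $u=\tau$. As $q$ is bounded,
in both cases $J\le Cq^{(1+\tau)/(2\tau)}$.

Together with (\ref{step1}) and (\ref{step2}) this yields
\[
0<q\le C\,\Av\,\delta_{ab}^2\le Cq^{(1+\tau)/(2\tau)} .
\]
The exponent is larger than one. Hence $q\ge c$ and $\Av\,\delta_{ab}^2\ge c$. To
conclude, note that $\delta_{ab}^2\le2B\min(1,|\kappa_{ab}|)$.
\end{proof}

\section{A cavity computation}

For a configuration of $N$ particles define
\begin{equation}\label{kappa}
\kappa_{ij}=\avg_{k\ne i,j}\bigl[W''(S_{ik})S_{jk}^2-S_{ik}W'(S_{ik})\bigr],
\qquad X=\avg_{i\ne j}\min(1,|\kappa_{ij}|).
\end{equation}
The quantity $\kappa_{ij}$ is the stiffness, due to the other particles, felt by
$i$ when it moves towards $j$. The average $X$ is our order parameter.

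In order to reach energies which are not typical at any temperature, we let the
temperature depend on the energy. Fix $B\ge1$ and a $C^2$ function $F$ with
bounded second derivative and $0<B_0\le F'\le B$. Put
\[
d\PP_F=Z_F^{-1}\exp(-ND\,F(e))\,d\PP .
\]

\begin{proposition}\label{cavity}
Let $X_0=X_0(W,B)$. For every $\Delta>0$, along every dense sequence,
\[
\PP_F(e\le e_L-\Delta,\ X\le X_0/2)\to0 .
\]
\end{proposition}

The proof occupies this section. We construct a limit and check the conditions of
Proposition \ref{isolated}. We may pass to subsequences freely.

\subsection{The limit}

Let $e_1=\avg_{k\ne1}W(S_{1k})$. Then $e=e^\circ+2e_1/N$, where $e^\circ$ does not
depend on $x_1$, and
\[
2B_0De_1\le ND\,(F(e)-F(e^\circ))\le2BDe_1 .
\]
The mean of $e_1$ over a uniform $x_1$ is $e_D$. We condition on the other
particles and apply Jensen's inequality to the normalization, obtaining
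\[
\PP_F(e_1>t)\le\exp\bigl(2D(Be_D-B_0t)\bigr).
\]
So all moments of $\avg_{k\neq1}|S_{1k}|^p$ are bounded. By exchangeability
\[
\EE_F\,(1+|S_{13}|)^p(1+|S_{23}|)^p\le C .
\]
Since $p>2$, the variables $S_{12}^2$ and $W''(S_{13})S_{23}^2$ are uniformly
integrable. We do not claim this for $W(S_{12})$ or $S_{12}W'(S_{12})$. We
therefore carry along $e$ and $\pi_i=\avg_{k\ne i}S_{ik}W'(S_{ik})$ as separate
variables.

Along a subsequence, the family $(e,(\pi_i),(S_{ij})_{i\ne j})$ converges in its
finite dimensional distributions to an infinite family whose law is invariant
under permutations. By the Aldous--Hoover theorem \cite[Theorem 7.22]{K}, such a
family can be represented as
\[
e=e(\xi),\qquad\pi_i=\pi(\xi,\xi_i),\qquad
S_{ij}=S(\xi,\xi_i,\xi_j,\xi_{\{i,j\}}),
\]
where all the $\xi$'s are independent and uniform on $[0,1]$, and $S$ is
symmetric in its two middle arguments. For given $\xi$, let $\nu_{ab}$ be the law
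of $S(\xi,a,b,\cdot)$, and let $\pi_a=\pi(\xi,a)$.

Averages over particles converge, jointly with the family, to the corresponding
averages over labels. Indeed, by exchangeability, the average of a bounded
continuous function over all indices, or over all pairs, differs in $L^2$ by
$O(n^{-1/2})$ from its average over the first $n$ indices. This holds uniformly
in $N$, and also in the limit. By truncation the convergence extends to uniformly
integrable functions, and it gives a lower bound for nonnegative ones. Thus,
almost surely,
\begin{equation}\label{fatou}
e\ge\Av\,\nu_{ab}(W),\qquad\pi_a\ge\Av_{a'}\,\nu_{aa'}(sW').
\end{equation}
Moreover $\kappa_{ij}$ converges to $\kappa_{\xi_i\xi_j}$, where
\[
\kappa_{ab}=\Av_{a'}\,\nu_{aa'}(W'')(1+v_{a'b})-\pi_a ,
\]
and $X$ converges to $\Av\min(1,|\kappa_{ab}|)$. Condition (i) follows from
(\ref{fatou}).

For (iii) we use the identity behind the Welch bound \cite{We}. For real numbers
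$t_i$,
\begin{equation}\label{welch}
\sum_{i\ne j}t_it_j(S_{ij}^2-1)
=\frac1D\Tr\Bigl(\sum_it_i(x_ix_i^T-I)\Bigr)^2-(D-1)\sum_it_i^2
\ge-(D-1)\sum_it_i^2 .
\end{equation}
Take $t_i=t+f_i$, where $t$ is rational and $f_i$ is $\avg_{k\neq i}(S_{ik}^2-1)$
truncated to $[-1,1]$. Dividing by $N(N-1)$ and using $D/N\to0$, we obtain (iii)
almost surely for rational $t$, and hence for all $t$.

\subsection{Moving one particle}

It remains to prove (ii). At finite $N$ write
\[
x_1=\frac{s}{\sqrt D}\,x_2+\sqrt{1-\frac{s^2}{D}}\;y,\qquad
y\perp x_2,\quad|y|^2=D .
\]
Then $S_{12}=s$. Let $\rho$ be the conditional law of $s$, under $\PP_F$, given
$\mathcal G=\sigma(y,x_2,\dots,x_N)$. Its density is proportional to
$(1-s^2/D)^{(D-3)/2}\exp(-NDF(e(s)))$.

For $k\ge3$ let $T_k=y\cdot x_k/\sqrt D$ and $R_k=1+|T_k|+|S_{2k}|$. We have
\[
S_{1k}(s)=\frac{s}{\sqrt D}S_{2k}+\sqrt{1-\frac{s^2}{D}}\;T_k .
\]
The $\mathcal G$-measurable variable $r=\avg_kR_k^p$ is tight, by this formula and
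the moment bounds above. For $s$ in a fixed bounded interval, Taylor's formula
and (\ref{W}) give
\[
D\bigl[W(S_{1k}(s))-W(T_k)\bigr]=s\sqrt D\,W'(T_k)S_{2k}
+\frac{s^2}2\bigl[W''(T_k)S_{2k}^2-T_kW'(T_k)\bigr]+O(D^{-\gamma/2}R_k^p).
\]
In particular $e(s)-e(0)=O(r/(N\sqrt D))$, so the contribution of $F''$ to
$NDF(e(s))$ is $O(r^2/N)$. The direct interaction $W(s)$ contributes $O(D/N)$.
The density of $\rho$ is therefore proportional to
\begin{equation}\label{harmonic}
\exp\bigl(hs-\tfrac12\lambda s^2+o(1)\bigr),\qquad
\lambda=1+2F'(e(0))\avg_k\bigl[W''(T_k)S_{2k}^2-T_kW'(T_k)\bigr].
\end{equation}
Here $h$ and $\lambda$ are $\mathcal G$-measurable, and the error tends to zero in
probability, uniformly on bounded intervals. Using (\ref{W}) again,
$\lambda-1-2F'(e)\kappa_{12}\to0$ in probability.

The random measures $\rho$ are tight, because their mean is the law of $S_{12}$.
We include $\rho$, $\lambda$ and the errors in the joint limit, and by Skorokhod's
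theorem we take the convergence to be almost sure. Then $h$ stays bounded.
Otherwise (\ref{harmonic}) would show that, along a subsequence, the mass of every
bounded interval tends to zero. So the limit of $\rho$ is a probability measure
whose density on $\RR$ is proportional to $\exp(hs-\lambda s^2/2)$ for some $h$.
This forces $\lambda>0$, and the limit of $\rho$ is a Gaussian of variance
$1/\lambda$, where
\[
\lambda=1+2F'(e)\kappa_{\xi_1\xi_2}\le1+2B\kappa_{\xi_1\xi_2}^+ .
\]

Let $\mathcal A$ be the $\sigma$-field generated by $e$, the $\pi_i$ and all the
$S_{ij}$ except $S_{12}$, in the limit. At finite $N$ each of these variables
differs by $o(1)$, in probability, from its value at $s=0$, which is
$\mathcal G$-measurable. Testing against bounded continuous functions of finitely
many of them, we see that in the limit the law of $S_{12}$ given $\mathcal A$ is
$\EE[\rho\,|\,\mathcal A]$. By the law of large numbers $\lambda$ is
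$\mathcal A$-measurable. So this law is a convolution with
$\mathcal N(0,1/\lambda)$.

Finally, this law is $\nu_{\xi_1\xi_2}$. This is a standard fact about
exchangeable arrays, and we recall its proof. Given $\mathcal A$, $\xi$ and the
labels, $S_{12}$ has law $\nu_{\xi_1\xi_2}$. It thus suffices to show that
$\nu_{\xi_1\xi_2}(\phi)$ is $\mathcal A$-measurable whenever $|\phi|\le1$. Regard
$K_{ab}=\nu_{ab}(\phi)$ as a symmetric Hilbert--Schmidt operator on $L^2[0,1]$, of
norm at most one. For $j\ge2$, the kernel of $K^j$ at $(\xi_1,\xi_2)$ is a limit of
averages over paths of length $j$ from $1$ to $2$ through distinct vertices. These
paths do not use $S_{12}$, so this value is $\mathcal A$-measurable. The operators
$K-K(I-K^2)^n$ involve only such powers, and they converge to $K$ in the
Hilbert--Schmidt norm. This proves the claim, and with it (ii).

For almost every $\xi$ we can now apply Proposition \ref{isolated}. By
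(\ref{fatou}), in the limit $e<e_L$ implies $X\ge X_0$. The closed set
$\{e\le e_L-\Delta,\ X\le X_0/2\}$ thus has limiting probability zero, which
proves Proposition \ref{cavity}. \qed

\section{The entropy near the liquid}

We now show that a nonzero order parameter costs a finite entropy per degree of
freedom.

\begin{lemma}\label{cost}
For every $x>0$ there is $c_0>0$ such that, if $D$ and $N/D$ are large enough,
\[
\PP(X\ge x,\ e\le e_L)\le\exp(-c_0ND).
\]
\end{lemma}

\begin{proof}
Otherwise the event has probability $\exp(-o(ND))$ along some dense sequence.
Condition $\PP$ on it; below, all expectations refer to the conditioned measure.
This measure is exchangeable, it has relative entropy $o(ND)$, and
$\EE\,W(S_{12})\le e_L$. We shall prove that $\EE|\kappa_{12}|\to0$, which
contradicts $X\ge x$.

Let $h_j$ be the mean relative entropy, with respect to the uniform law, of one
particle given $j-1$ others. By the chain rule $\sum_{j\le N}h_j=o(ND)$, and by
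convexity $h_j$ is nondecreasing. So $h_n=o(D)$ for $n=\lceil N/2\rceil$. We call
$x_2,\dots,x_n$ the environment and put $A=\avg_{2\le k\le n}x_kx_k^T$. Then
\[
\EE\Tr A^2\le D\,\EE S_{12}^2+\frac{D^2}{n-1}\le CD .
\]
Choose $\Lambda\to\infty$ with $\Lambda h_n/D\to0$. Let $\Pi$ be the spectral
projection of $A$ on the eigenvalues at most $\Lambda$, and let
$\Pi^\perp=I-\Pi$.

Let $z=\eta x_1$, where $D\eta^2$ is an independent $\chi^2_D$ variable. Given the
environment, $z$ has mean relative entropy $h_n$ with respect to the standard
Gaussian. Talagrand's inequality \cite{T} states that a law with relative entropy
$h$ with respect to a standard Gaussian can be coupled to it with mean square
distance at most $2h$. We apply it to $\Pi z$, conditionally on the environment and
on $\Pi^\perp z$, and we add an independent Gaussian in the range of $\Pi^\perp$.
This gives a standard Gaussian vector $G\in\RR^D$, independent of the environment
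and of $\Pi^\perp z$ jointly, with $\EE|\Pi(z-G)|^2\le2h_n$.

Put $G_k=G\cdot x_k/\sqrt D$ and $M_k=\Pi^\perp z\cdot x_k/\sqrt D$. Since
$z-\Pi^\perp z-G=\Pi(z-G)-\Pi^\perp G$,
\[
\EE\avg_{2\le k\le n}(\eta S_{1k}-M_k-G_k)^2
\le\frac{2\Lambda h_n}D+\frac{\EE\Tr(A\Pi^\perp)}D
\le\frac{2\Lambda h_n}D+\frac C\Lambda\to0 .
\]
Take $k$ uniformly at random. Any limit in law of $(S_{1k},M_k,G_k)$ has the form
$(M+g,M,g)$, with $g$ independent of $M$. By Fatou's lemma
$\EE\,\psi_1(M^2)\le e_L=\psi_1(0)$, and so $M=0$ by Lemma \ref{gauss}. Therefore
$S_{1k}-G_k\to0$ in probability. Also $S_{12}$ tends to $g$ in law and
$\EE\,W(S_{12})\le\EE\,W(g)$. Hence $W(S_{12})$ is uniformly integrable, and so is
$|S_{12}|^p$.

Let $\phi$ be continuous with $|\phi(s,t)|\le C(1+|s|^p+|t|^p)$. We claim that
\begin{equation}\label{lln}
\avg_{3\le k\le n}\bigl[\phi(S_{1k},S_{2k})-\EE_g\,\phi(g,S_{2k})\bigr]\to0
\quad\text{in }L^1 .
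\end{equation}
By uniform integrability we may take $\phi$ bounded and replace $S_{1k}$ by $G_k$.
Given the environment, $G_k$ and $G_l$ are standard Gaussians with correlation
$S_{kl}/\sqrt D$. By the Hermite expansion, the conditional covariance of the terms
$k\ne l$ is at most $\|\phi\|_\infty^2|S_{kl}|/\sqrt D$. Its mean tends to zero,
which proves (\ref{lln}).

The choice $\phi=s^2-1$ gives $\avg_k(S_{1k}^2-1)\to0$, and by exchangeability
$\avg_k(S_{2k}^2-1)\to0$. For $\phi=W''(s)t^2-sW'(s)$ we have
$\EE_g\,\phi(g,t)=2w(t^2-1)$. So the average which defines $\kappa_{12}$, restricted
to $3\le k\le n$, tends to zero in $L^1$. The full average is the mean of such
restricted averages over the permutations of $3,\dots,N$. Hence
$\EE|\kappa_{12}|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cusp}]
We may assume $B\ge1$. Let $X_0=X_0(W,2B)$, and let $c_0$ be given by Lemma
\ref{cost} for $x=X_0/2$. Choose $\Delta_0>0$ and $B_0\in(0,1)$ with
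$6B\Delta_0+B_0e_L\le c_0/2$. Let $F$ be smooth and convex, with
\[
F'=B_0\ \text{ on }(-\infty,e_L-2\Delta_0],\qquad
F'=2B\ \text{ on }[e_L-\Delta_0,\infty).
\]
Then $F(e_L+\Delta_0)-F(0)\le c_0/2$.

Consider any dense sequence. By Markov's inequality $\PP(e\le e_L+\Delta_0)\ge c$,
so $Z_F\ge c\exp(-NDF(e_L+\Delta_0))$. Since $e\ge0$, Lemma \ref{cost} gives
\[
\PP_F(X\ge X_0/2,\ e\le e_L)\le C\exp(-c_0ND/2)\to0 .
\]
Together with Proposition \ref{cavity}, this shows that
$\PP_F(e\le e_L-\Delta/3)\to0$. So eventually
$Z_F\le2\exp(-NDF(e_L-\Delta/3))$, and
\[
\PP(e\le e_L-\Delta)\le Z_F\exp(NDF(e_L-\Delta))
\le2\exp(-\tfrac43B\Delta ND)\le\exp(-B\Delta ND).\qedhere
\]
\end{proof}

\section{The transition}

\subsection{A crystal}

We use a classical consequence of the existence of Kerdock codes \cite{CS,CCKS}.
If $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\RR^d$ such that
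vectors from different bases have scalar product $\pm d^{-1/2}$. It is enough to
order a fraction of the coordinates, so no arithmetic condition on $D$ or $N$
remains.

\begin{lemma}\label{crystal}
There is $e_C<e_L$, depending only on $W$, such that if $N/D$ is large enough and
$N\le D^2/32$, then
\[
\log Z_\beta\ge-ND(1+\beta e_C)\qquad\text{for all }\beta\ge0 .
\]
\end{lemma}

\begin{proof}
Let $d$ be the power of $4$ with $D/4<d\le D$. As $N<d^2/2$, we can choose $N$
distinct vectors $u_i$ from the bases above. We rescale them so that $|u_i|^2=d$.
Define $\zeta>0$ by $\zeta^2d/D=1/8$; then $\zeta^2<1/2$. Let
\[
z_i=\bigl(\sqrt\zeta\,u_i+\sqrt{1-\zeta}\,G_i',\ G_i''\bigr)
\in\RR^d\times\RR^{D-d},\qquad x_i=\sqrt D\,z_i/|z_i|,
\]
with independent standard Gaussian vectors $G_i',G_i''$. The relative entropy of
$z_i$ with respect to the standard Gaussian is $-\frac d2\log(1-\zeta)\le D$. So the
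law of $(x_i)$ has relative entropy at most $ND$ with respect to $\PP$.

If $u_i$ and $u_j$ belong to different bases, $z_i\cdot z_j/\sqrt D$ has mean
$\pm\sqrt{1/8}$ and variance $7/8$. It is asymptotically Gaussian: given $z_j$ it
is Gaussian, with a mean which is itself Gaussian and a variance which
concentrates. Moreover $|z_i|^2/D$ concentrates exponentially at $1$, and
$|S_{ij}|\le\sqrt D$. So $S_{ij}$ has the same limit, and its moments are bounded
for all pairs $i\ne j$. The fraction of pairs which lie in the same basis is at
most $d/(N-1)$. Along a dense sequence the mean energy of this state therefore
tends to $\psi_\sigma(1/8)$, with $\sigma^2=7/8$. By strict convexity
\[
\psi_\sigma(1/8)<\EE\,\psi_\sigma(g^2/8)=e_L .
\]
Take $e_C$ between these two numbers and apply the Gibbs variational principle.
\end{proof}

Some bound of order $D^2$ on $N$ is necessary. For $W(s)=s^4$ the kernel
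$W(x\cdot y/\sqrt D)-e_D$ on the sphere is positive semidefinite. Every
configuration then has $e\ge e_D-D^2/(N-1)$, and no finite latent heat survives
when $N\gg D^2$.

\subsection{The latent heat}

\begin{proof}[Proof of Theorem \ref{first}]
The hypothesis implies $D\ge32\alpha_0$, so both $D$ and $N/D$ may be assumed large.
Let $\beta_1=3/(e_L-e_C)$ and $B=2\beta_1+2$, and let $\Delta_0$ be given by Theorem
\ref{cusp}. Put
\[
2\ell=\min\bigl(\Delta_0,(e_L-e_C)/3\bigr),\qquad
\beta_0=\min(\ell/e_L,\beta_1/2).
\]
For $\beta\ge\beta_1$, Lemma \ref{crystal} gives
\begin{equation}\label{cold}
\PP_\beta(e\ge e_L-2\ell)\le\exp\bigl(ND[1-\beta(e_L-2\ell-e_C)]\bigr)\le\exp(-ND).
\end{equation}
By Jensen's inequality $Z_\beta\ge\exp(-\beta NDe_D)$. Theorem \ref{cusp} then gives
\begin{equation}\label{hot}
\PP_{\beta_0}(e\le e_L-2\ell)\le\exp\bigl(ND[\beta_0e_D-2B\ell]\bigr)
\le\exp(-\ell ND).
\end{equation}
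In the same way, for $\beta\le\beta_1$ and fixed $\Delta\in(0,2\ell]$,
\[
\PP_\beta(e_L-2\Delta\le e\le e_L-\Delta)
\le\exp\bigl(ND[\beta(e_D-e_L+2\Delta)-B\Delta]\bigr)\le\exp(-\Delta ND).
\]
Finitely many such intervals cover $[e_L-2\ell,e_L-\ep/2]$, so
\begin{equation}\label{wide}
\PP_\beta(e_L-2\ell\le e\le e_L-\ep/2)\le\exp(-cND)\qquad(\beta\le\beta_1).
\end{equation}
Together with (\ref{cold}) this proves (\ref{gap}).

By (\ref{cold}), (\ref{hot}) and continuity there is $\beta_c\in[\beta_0,\beta_1]$
with $\PP_{\beta_c}(e\le e_L-2\ell)=\frac12$. By (\ref{wide}) we also have
$\PP_{\beta_c}(e\ge e_L-\ep/2)\ge\frac13$, so two phases coexist at $\beta_c$. The
measure $\PP_\beta$ is obtained from $\PP_{\beta_c}$ by the weight
$\exp((\beta_c-\beta)NDe)$. Keeping only one of the two phases in the
normalization, we find
\begin{align*}
\PP_\beta(e\le e_L-\ep)&\le3\exp(-(\beta_c-\beta)\ep ND/2)&&(\beta<\beta_c),\\
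\PP_\beta(e\ge e_L-\ell)&\le2\exp(-(\beta-\beta_c)\ell ND)&&(\beta>\beta_c).
\end{align*}
These are (\ref{above}) and (\ref{below}).

For the last assertion, pass to a further subsequence along which $\beta_c$ tends
to some $\beta_*$. Since $0\le e\le CD^{p/2}$, we have
$\liminf\lan e\ran_\beta\ge e_L-\ep$ for $\beta<\beta_*$, and
$\limsup\lan e\ran_\beta\le e_L-\ell$ for $\beta>\beta_*$. The convex function
$(ND)^{-1}\log Z_\beta$ has derivative $-\lan e\ran_\beta$. So the one-sided
derivatives of its limit at $\beta_*$ differ by at least $\ell-\ep$.
\end{proof}

\subsection{The metastable liquid}

\begin{proof}[Proof of Theorem \ref{meta}]
Apply Theorem \ref{cusp} with $B=3\beta+2$, and let $\Delta=\min(\Delta_0,\ep/2)$.
The finite measure $d\omega=\exp(-\beta ND(e-e_L))\,d\PP$ is stationary for the
dynamics. The strip $\Sigma=\{e_L-2\Delta\le e\le e_L-\Delta\}$ has
\[
\omega(\Sigma)\le\exp((2\beta-B)\Delta ND).
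\]
Let $\chi$ be a fixed smooth function of $e$, equal to $0$ above the strip and to
$1$ below it. By It\^o's formula, the increment of $\chi$ along the dynamics is a
drift plus a martingale. The rates of the drift and of the quadratic variation
vanish outside $\Sigma$ and are bounded by $N^C$. On a path which crosses the
strip, one of the two parts reaches $\frac12$. By stationarity and the inequalities
of Markov and Doob, the paths which cross before time $t$ have $\omega$-measure at
most $6tN^C\omega(\Sigma)$.

On the set $|e-e_L|\le\Delta$ we have $d\PP/d\omega\le\exp(\beta\Delta ND)$. So the
probability of starting in this set and crossing before the time
$t=\exp(\Delta ND)$ is at most $6N^C\exp(-\Delta ND)$. Under $\PP$ the $S_{ij}$ with
$i<j$ are pairwise independent, and so $\PP(|e-e_L|>\Delta)\le C/N^2$. The sum of
the two bounds is less than $1/N$ for large $N$.
\end{proof}

\section{The random model}

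Following the idea of \cite[section 3]{P}, we can destroy the relation between the
elements of $S$ and its spectrum by a random rotation. Regard $(S_{ij})_{i<j}$ as a
vector $S\in\RR^n$, with $n=N(N-1)/2$, and put
\[
e^O=\avg_{i<j}W((OS)_{ij}).
\]
For simplicity we take $O$ from the Haar measure on the orthogonal group, whereas
in \cite{P} it is also symmetric. Let $\lan e^O\ran_\beta$ be the equilibrium
energy for the weight $\exp(-\beta NDe^O)$, and let a bar denote the average over
$O$.

\begin{proposition}\label{random}
For every $\ep>0$, if $D$ and $N/D$ are large enough,
\[
\bigl|\,\overline{\lan e^O\ran_\beta}-e_L\bigr|\le\ep\qquad\text{for all }\beta\ge0 .
\]
\end{proposition}

\begin{proof}
Consider a dense sequence. The energy is largest at $\beta=0$. There $|S|^2/n\to1$
with bounded moments, and $OS/|S|$ is uniform and independent of $S$. So the mean
energy at $\beta=0$ tends to $e_L$.

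For the lower bound let $W_K=\min(W,K)$, with $K$ so large that
$\EE\,W_K(g)>e_L-\ep/4$. For unit vectors $u\in\RR^n$ put
$\Phi(u)=\avg W_K(\sqrt n\,u_{ij})$. Its Lipschitz constant does not depend on $n$.
By (\ref{welch}), $|S|^2/n\ge1-D/N$ for every configuration. Since $W_K$ is
nondecreasing in $|s|$, we get $e^O\ge\Phi(OS/|S|)-o(1)$ uniformly.

Each $S/|S|$ is the upper triangle of a matrix of rank at most $D$ and Frobenius
norm at most $2$. For fixed $\eta>0$, such matrices can be covered by
$\exp(C_\eta ND)$ balls of radius $\eta$ \cite[Lemma 3.1]{CaP}. For each fixed $u$,
concentration of measure on the sphere shows that $\Phi(Ou)<e_L-\ep/2$ has
probability at most $\exp(-cn)$. Take $\eta$ small and use the union bound, noting
that $ND=o(n)$. With probability tending to one, every configuration has
$e^O\ge e_L-3\ep/4$. As $e^O\ge0$ always, the result follows.
\end{proof}

Thus the energies of the two models agree above the transition, up to an error
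which vanishes at large density. Below it they differ by a finite amount.

\section{Conclusions}

For potentials satisfying (W), with $N/D$ large and $N\le D^2/32$, we have obtained
the following picture.
\begin{itemize}
\item There is a first order transition with latent heat, at a temperature of order
$N/D$. It occurs for all sizes in this range, whatever their arithmetic.
\item Above the transition the energy is that of the random model, to leading order
at large density.
\item Below the transition the equilibrium energy is lower by a finite amount, but
a quench from infinite temperature stays above that energy for a time exponential
in $ND$.
\item The discontinuity has a simple origin: the consistency conditions have no
weakly ordered solution with energy below that of the liquid.
\end{itemize}

Several questions remain open. We have not shown that $\beta_c(N,D)$ converges, and
we have not identified the low temperature phase with a particular crystal. We have
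not proved exact equivalence with the random model at fixed $\alpha$. The cavity
computation needs a soft potential and a large density, so it does not reach hard
cores or the quartic model with elements $\pm1$, for which the conjecture of
\cite{P} was first stated.

\begin{thebibliography}{99}

\bibitem{P} G. Parisi, {\it Statistical properties of random matrices and the
replica method}, arXiv preprint (January 1997).

\bibitem{MPR} E. Marinari, G. Parisi and F. Ritort, {\it Replica field theory for
deterministic models I, II}, J. Phys. A {\bf 27} (1994) 7615 and 7647.

\bibitem{CKPR} L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, {\it Matrix
models as solvable glass models}, Phys. Rev. Lett. {\bf 74} (1995) 1012.

\bibitem{CKMP} L. F. Cugliandolo, J. Kurchan, R. Monasson and G. Parisi, {\it A
mean-field hard-spheres model of glass}, J. Phys. A {\bf 29} (1996) 1347.

\bibitem{R} D. Ruelle, {\it Existence of a phase transition in a continuous
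classical system}, Phys. Rev. Lett. {\bf 27} (1971) 1040.

\bibitem{LMP} J. L. Lebowitz, A. Mazel and E. Presutti, {\it Liquid--vapor phase
transitions for systems with finite-range interactions}, J. Stat. Phys. {\bf 94}
(1999) 955.

\bibitem{BMP} L. Bowen, M. Michelen and W. Perkins, {\it A phase transition for the
hard sphere model on the hyperbolic plane}, arXiv:2607.23873.

\bibitem{CP} L. Chayes and V. Panferov, {\it The McKean--Vlasov equation in finite
volume}, J. Stat. Phys. {\bf 138} (2010) 351.

\bibitem{KS} R. Koteck\'y and S. B. Shlosman, {\it First-order phase transitions in
large entropy lattice models}, Commun. Math. Phys. {\bf 83} (1982) 493.

\bibitem{BC} M. Biskup and L. Chayes, {\it Rigorous analysis of discontinuous phase
transitions via mean-field bounds}, Commun. Math. Phys. {\bf 238} (2003) 53.

\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro, {\it Spin Glass Theory and
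Beyond}, World Scientific, 1987.

\bibitem{K} O. Kallenberg, {\it Probabilistic Symmetries and Invariance
Principles}, Springer, 2005.

\bibitem{We} L. R. Welch, {\it Lower bounds on the maximum cross correlation of
signals}, IEEE Trans. Inform. Theory {\bf 20} (1974) 397.

\bibitem{T} M. Talagrand, {\it Transportation cost for Gaussian and other product
measures}, Geom. Funct. Anal. {\bf 6} (1996) 587.

\bibitem{CS} P. J. Cameron and J. J. Seidel, {\it Quadratic forms over GF(2)},
Indag. Math. {\bf 35} (1973) 1.

\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel,
{\it $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean
line-sets}, Proc. London Math. Soc. {\bf 75} (1997) 436.

\bibitem{CaP} E. J. Cand\`es and Y. Plan, {\it Tight oracle inequalities for
low-rank matrix recovery from a minimal number of noisy random measurements}, IEEE
Trans. Inform. Theory {\bf 57} (2011) 2342.

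\end{thebibliography}

\end{document}
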